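\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Direct Proof of the Filtering LMI for\\ Stabilizing Controllers via Required Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Oliveira and Zheng characterized a discrete-time $\mathcal{H}_\infty$ filtering problem by a linear matrix inequality (LMI), and used it to compute stabilizing controllers from coprime factors. Their proof combines the bounded real lemma with a nonlinear change of variables. We give a short, self-contained proof that needs neither. Given any feasible filter, we steer the plant to each state along the cheapest past input and record the next output of the filter. This defines a static control law, and a copy of the plant running that law solves the LMI. We obtain the same LMI and the same recovery formulas, with no restriction on the order of the given filter. The only assumption for the filtering result is that the state matrix of the data is stable, which the LMI itself forces.
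\end{abstract}

\section{Introduction}

Stabilization of a linear plant $\mathbf{G}=\mathbf{M}_l^{-1}\mathbf{N}_l$ comes down to the B\'ezout equation $\mathbf{M}_l\mathbf{X}-\mathbf{N}_l\mathbf{Y}=I$ in stable transfer matrices~\cite{zdg}. The equation is affine, but its unknowns may have any order. De Oliveira and Zheng~\cite{doz} relaxed it to an $\mathcal{H}_\infty$ bound on the residual and treated that bound as a filtering problem. Their main result is that this problem is equivalent to one LMI, from any solution of which a filter can be read off. It appears in general form as \cite[Theorem~3]{doz} and for coprime factors as \cite[Theorem~4]{doz}.

There are two established routes to such results. The first linearizes a closed-loop matrix inequality by a change of variables~\cite{sgc,gbgo}, and is the one taken in~\cite{doz}. The second removes the controller with the elimination lemma~\cite{ga,hs}. Both start by realizing the unknown filter and applying the bounded real lemma to the interconnection. The resulting Lyapunov matrix involves the filter state, and the remaining work goes into removing that dependence.

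In this paper, we build a storage function on the plant state alone. We use Willems' \emph{required supply}~\cite{willems}, the least cost of reaching a state from rest. The minimizing past input is linear in the state, so the next output of the filter is linear in the state too. One minimization therefore gives both the Lyapunov matrix and a feedback gain. This proves both theorems of~\cite{doz}, in their discrete-time setting with a stable state matrix, without realizing the given filter.

The ingredients are classical. Ball, Groenewald and ter Horst~\cite{bgt} prove the bounded real lemma by storage functions, including a required supply over square-summable pasts. Obtaining strict inequalities by regularization goes back to Petersen, Anderson and Jonckheere~\cite{paj}. That static laws suffice for $\mathcal{H}_\infty$ state feedback is due to Khargonekar, Petersen and Rotea~\cite{kpr}; a full-information version, derived by elimination, is in \cite[Section~2.2]{hs}. Passing from full information to feedforward through a copy of the plant is a device of Doyle, Glover, Khargonekar and Francis~\cite{dgkf}; see also~\cite{pp}. Our contribution is the proof obtained by reading the static law directly off the minimizing past.

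Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:storage} proves two lemmas, and Section~\ref{sec:lmi} deduces the theorems. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:concl}.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{System model and right filtering}

Time is discrete, all data are real, and $|\cdot|$ is the Euclidean norm. A square matrix is \emph{stable} if its eigenvalues lie in the open unit disc. Boldface letters denote transfer matrices, and $\RH$ is the set of proper, stable, real-rational ones. An element of $\RH$ acts on square-summable signals by causal convolution, and its operator norm is $\|\cdot\|_\infty$.

Let $\mu>0$ and $\mathbf{P}_i(z)=C(zI-A)^{-1}B_i+D_i$ for $i=1,2$, where $A\in\mathbb{R}^{n\times n}$. The \emph{right filtering problem} asks for $\mathbf{F}\in\RH$ with
\begin{equation}\label{eq:filter}
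\|\mathbf{P}_1\mathbf{F}-\mathbf{P}_2\|_\infty<\mu .
\end{equation}
Write $w$ and $u$ for the input and output of the filter, and $x^+$ for the successor of $x$. The error $e=\mathbf{P}_1u-\mathbf{P}_2w$ is generated by
\begin{equation}\label{eq:plant}
x^+=Ax+B_1u-B_2w,\qquad e=Cx+D_1u-D_2w .
\end{equation}
We use the supply rate $s(w,e):=|w|^2-\mu^{-2}|e|^2$.

\begin{assumption}\label{as:stable}
The matrix $A$ is stable.
\end{assumption}

This is implicit in~\cite{doz}, where $A$ realizes stable transfer matrices. It cannot be omitted, since the LMI below implies it (see the proof of Theorem~\ref{thm:filter}). We impose no controllability, observability or rank conditions.

\subsection{Problem statement}

The LMI of~\cite{doz}, in symmetric matrices $X,Z$ and matrices $Q,F,L,R$, is
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
X&Z&AX+B_1L&AZ+B_1L&B_1R-B_2&0\\
\star&Z&Q&Q&F&0\\
\star&\star&X&Z&0&XC^\tr+L^\tr D_1^\tr\\
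\star&\star&\star&Z&0&ZC^\tr+L^\tr D_1^\tr\\
\star&\star&\star&\star&I&R^\tr D_1^\tr-D_2^\tr\\
\star&\star&\star&\star&\star&\mu^2I
\end{bmatrix}\succ0,
\end{equation}
with the blocks $\star$ filled in by symmetry. We address the following question.
\begin{center}
\emph{Can one pass between \eqref{eq:filter} and \eqref{eq:lmi} directly, without any prior $\mathcal{H}_\infty$ theory?}
\end{center}
We do so using Schur complements, Lyapunov's stability criterion and one orthogonal projection.

\section{Storage Functions and Static Control Laws}\label{sec:storage}

\subsection{Dissipation lemma}

The LMI is a dissipation inequality written out in blocks. For $X\succ Z\succ0$, consider the filter
\begin{equation}\label{eq:xi}
\xi^+=QZ^{-1}\xi+Fw,\qquad u=LZ^{-1}\xi+Rw
\end{equation}
and the positive definite form
\[
S(x,\xi):=\xi^\tr Z^{-1}\xi+(x-\xi)^\tr(X-Z)^{-1}(x-\xi).
\]

\begin{lemma}\label{lem:diss}
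The LMI \eqref{eq:lmi} holds if and only if $X\succ Z\succ0$ and the cascade \eqref{eq:plant}, \eqref{eq:xi} satisfies
\begin{equation}\label{eq:diss}
S(x^+,\xi^+)<S(x,\xi)+s(w,e)\qquad\text{for all }(x,\xi,w)\neq0 .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
\Pi:=\begin{bmatrix}X&Z\\Z&Z\end{bmatrix}
=\begin{bmatrix}I&I\\0&I\end{bmatrix}
\begin{bmatrix}X-Z&0\\0&Z\end{bmatrix}
\begin{bmatrix}I&0\\I&I\end{bmatrix}.
\]
Thus $\Pi\succ0$ means $X\succ Z\succ0$, and in that case $S$ is the quadratic form of $\Pi^{-1}$. With its blocks in the order $1,2,6,3,4,5$, the matrix in \eqref{eq:lmi} is $\left[\begin{smallmatrix}E_+&H\\H^\tr&E\end{smallmatrix}\right]$, where $E_+=\diag(\Pi,\mu^2I)$, $E=\diag(\Pi,I)$ and
\[
H=\begin{bmatrix}
AX+B_1L&AZ+B_1L&B_1R-B_2\\
Q&Q&F\\
CX+D_1L&CZ+D_1L&D_1R-D_2
\end{bmatrix}.
\]
By a Schur complement, \eqref{eq:lmi} says that $\Pi\succ0$ and $(Hp)^\tr E_+^{-1}(Hp)<(Ep)^\tr E^{-1}(Ep)$ for all $p\ne0$. For $p=(p_1,p_2,w)$, write $Ep=(x,\xi,w)$, so that $x=Xp_1+Zp_2$ and $Z^{-1}\xi=p_1+p_2$. Then $Hp=(x^+,\xi^+,e)$, and the inequality is \eqref{eq:diss}.
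\end{proof}

\subsection{A static law from the cheapest past}

The next lemma is the main step.

\begin{lemma}\label{lem:static}
Under Assumption~\ref{as:stable}, let $\mathbf{F}\in\RH$ satisfy \eqref{eq:filter}. Then there are matrices $K,R$ and a positive definite quadratic form $V$ on $\mathbb{R}^n$ such that \eqref{eq:plant} with $u=Kx+Rw$ satisfies
\begin{equation}\label{eq:static}
V(x^+)<V(x)+s(w,e)\qquad\text{for all }(x,w)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
We add a weak input $d[t]\in\mathbb{R}^n$ to make every state reachable. A \emph{past} is a square-summable sequence $h=(w[t],d[t])_{t\in\mathbb{Z}}$ that vanishes for $t\ge0$. Given $\delta\geq0$, it generates the square-summable signals
\[
u=\mathbf{F}w,\qquad x=(zI-A)^{-1}(B_1u-B_2w+\delta d),\qquad e=Cx+D_1u-D_2w .
\]
We say that $h$ \emph{ends at} $x[0]$, and we give it the cost
\[
J(h):=\sum_{t<0}\Big(s(w[t],e[t])+|d[t]|^2-\delta|x[t]|^2-\delta|w[t]|^2\Big).
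\]
Let $\gamma<\mu$ be the norm in \eqref{eq:filter}. For $\delta=0$ we have $\|e\|_2\le\gamma\|w\|_2$, and so $J(h)\ge(1-\gamma^2/\mu^2)\|h\|_2^2$. The maps $h\mapsto x$ and $h\mapsto e$ are bounded operators that are affine in $\delta$. Hence $J$ is a bounded quadratic form that depends continuously on $\delta$ in norm. Fix $\delta>0$ so small that $J(h)\ge c\|h\|_2^2$ for some $c>0$. Then $\sqrt J$ is an equivalent Hilbert norm on the space of pasts.

The linear map $h\mapsto x[0]$ is bounded, and it is onto because $d[-1]$ is free. By orthogonal projection in the norm $\sqrt J$, each $a\in\mathbb{R}^n$ has a unique cheapest past $h_a$ ending at $a$, and $h_a$ is linear in $a$. Define
\[
V(a):=J(h_a),\qquad Ka:=\text{the value of $u[0]$ generated by }h_a,\qquad R:=\mathbf{F}(\infty).
\]
The form $V$ is positive definite, since $h_a\neq0$ for $a\ne0$.

Now follow $h_a$ by one more sample $(w[0],d[0])=(\omega,0)$. By causality, the signals at negative times are unchanged, $x[0]=a$, and $u[0]=Ka+R\omega$. So $x[1]$ and $e[0]$ are the values that \eqref{eq:plant} produces from $(a,\omega)$ under the static law. Shifted one step back in time, the extended input is a past ending at $x[1]$. Its cost is at least $V(x[1])$, that is,
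\[
V(x[1])\le V(a)+s(\omega,e[0])-\delta|a|^2-\delta|\omega|^2 .
\]
This gives \eqref{eq:static}.
\end{proof}

\section{LMI Characterizations via Dissipation}\label{sec:lmi}

\subsection{The $\mathcal{H}_\infty$ filtering theorem}

\begin{theorem}[{\cite[Theorem 3]{doz}}]\label{thm:filter}
Under Assumption~\ref{as:stable}, some $\mathbf{F}\in\RH$ satisfies \eqref{eq:filter} if and only if \eqref{eq:lmi} is feasible. For every solution of \eqref{eq:lmi} and every nonsingular $U$, the matrices
\begin{equation}\label{eq:recover}
\hat A=U^\tr Z^{-1}QU^{-\tr},\qquad \hat B=U^\tr Z^{-1}F,\qquad \hat C=LU^{-\tr},\qquad \hat D=R
\end{equation}
realize such a filter, and $\hat A$ is stable.
\end{theorem}

\begin{proof}
$\Leftarrow$ By Lemma~\ref{lem:diss}, \eqref{eq:diss} holds. With $w=0$, it makes $S$ a strict Lyapunov function for the cascade. The state matrix of the cascade is block triangular, so its diagonal blocks $A$ and $QZ^{-1}$ are stable. As a strict inequality between quadratic forms, \eqref{eq:diss} survives subtracting $\kappa|w|^2$ on the right for some $\kappa\in(0,1)$. Summing over time from the zero state gives $\|e\|_2^2\le(1-\kappa)\mu^2\|w\|_2^2$. Thus the filter \eqref{eq:xi} satisfies \eqref{eq:filter}. In the state coordinates $U^\tr Z^{-1}\xi$, its realization is \eqref{eq:recover}.

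$\Rightarrow$ Take $K,R,V$ from Lemma~\ref{lem:static}, and write $V(x)=x^\tr Z^{-1}x$ with $Z\succ0$. Let $W:=\sum_{k\ge0}(A^\tr)^kA^k\succ0$, so that $W-A^\tr WA=I$. For $\tau>0$, put
\[
L=KZ,\qquad Q=AZ+B_1L,\qquad F=B_1R-B_2,\qquad X=Z+(\tau W)^{-1}.
\]
Then $X\succ Z$, and \eqref{eq:xi} is a copy of the plant running the static law:
\[
\xi^+=A\xi+B_1u-B_2w,\qquad u=K\xi+Rw .
\]
The mismatch $\eta:=x-\xi$ obeys $\eta^+=A\eta$, and $S=V(\xi)+\tau\eta^\tr W\eta$. Therefore
\[
S(x,\xi)+s(w,e)-S(x^+,\xi^+)=\big[V(\xi)+s(w,e)-V(\xi^+)\big]+\tau|\eta|^2 .
\]
The bracket is a quadratic form in $(\xi,w,\eta)$ that does not depend on $\tau$. By \eqref{eq:static}, it is positive definite on the subspace $\eta=0$. A Schur complement then shows that the right side is positive definite for large $\tau$. This is \eqref{eq:diss}, and Lemma~\ref{lem:diss} gives \eqref{eq:lmi}.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
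For $B_1=0$ and $D_1=0$, Lemma~\ref{lem:static} is the hard direction of the strict bounded real lemma, proved in the manner of \cite{willems,bgt,paj}. The control input adds only the definition of $K$ and $R$ to that argument. The proof in~\cite{doz} takes the bounded real lemma as its starting point. It then partitions a Lyapunov matrix and its inverse, changes variables, verifies four block identities, and inverts the change. It also takes the given filter to have order $n$ and two off-diagonal blocks to be invertible. Justifying these choices takes further standard arguments, such as elimination~\cite{ga} and a perturbation. None of these steps arises here.
\end{remark}

\subsection{Stabilizing controllers from the LMI}

Let $\mathbf{G}=\mathbf{M}_l^{-1}\mathbf{N}_l$ be a left coprime factorization over $\RH$, so that
\begin{equation}\label{eq:bezout}
\mathbf{M}_l\mathbf{U}_r-\mathbf{N}_l\mathbf{V}_r=I\qquad\text{for some }\mathbf{U}_r,\mathbf{V}_r\in\RH .
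\end{equation}
Write $\mathbf{M}_l=C(zI-A)^{-1}B_M+D_M$ and $\mathbf{N}_l=C(zI-A)^{-1}B_N+D_N$. Assumption~\ref{as:stable} now concerns this realization of the factors; $\mathbf{G}$ itself may be unstable. The stabilization LMI \cite[(26)]{doz} is \eqref{eq:lmi} with
\begin{equation}\label{eq:subst}
\begin{gathered}
B_1=\begin{bmatrix}B_M&-B_N\end{bmatrix},\quad D_1=\begin{bmatrix}D_M&-D_N\end{bmatrix},\quad B_2=0,\quad D_2=I,\quad \mu=\epsilon,\\
L=\begin{bmatrix}L_X\\L_Y\end{bmatrix},\qquad R=\begin{bmatrix}R_X\\R_Y\end{bmatrix}.
\end{gathered}
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{doz}}]\label{thm:stab}
Let $\epsilon>0$. Under Assumption~\ref{as:stable}, there are $\mathbf{X},\mathbf{Y}\in\RH$ with
\begin{equation}\label{eq:residual}
\|\mathbf{M}_l\mathbf{X}-\mathbf{N}_l\mathbf{Y}-I\|_\infty<\epsilon
\end{equation}
if and only if the LMI \eqref{eq:lmi}, \eqref{eq:subst} is feasible. Every solution and every nonsingular $U$ give such a pair, namely
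\[
\begin{bmatrix}\mathbf{X}\\ \mathbf{Y}\end{bmatrix}
=\left[\begin{array}{c|c}\hat A&\hat B\\\hline \hat C_X&\hat D_X\\ \hat C_Y&\hat D_Y\end{array}\right]
:=\left[\begin{array}{c|c}U^\tr Z^{-1}QU^{-\tr}&U^\tr Z^{-1}F\\\hline L_XU^{-\tr}&R_X\\ L_YU^{-\tr}&R_Y\end{array}\right].
\]
\end{theorem}

\begin{proof}
This is Theorem~\ref{thm:filter} for $\mathbf{P}_1=\begin{bmatrix}\mathbf{M}_l&-\mathbf{N}_l\end{bmatrix}$, $\mathbf{P}_2=I$ and $\mathbf{F}=\left[\begin{smallmatrix}\mathbf{X}\\ \mathbf{Y}\end{smallmatrix}\right]$.
\end{proof}

Both theorems are now proved. For completeness, we record their link with feedback stability; compare \cite[Theorems~1 and~2, Corollary~1]{doz}. The routine proof is in the Appendix.

\begin{corollary}\label{cor:stab}
In the setting of Theorem~\ref{thm:stab}, let $\epsilon=1$, and let $\mathbf{G}$ be strictly proper with a stabilizable and detectable realization.
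\begin{enumerate}
\item A proper real-rational $\mathbf{K}$, realized stabilizably and detectably, internally stabilizes $\mathbf{G}$ in the loop $u=\mathbf{K}y$ if and only if $\mathbf{K}=\mathbf{Y}\mathbf{X}^{-1}$ for some $\mathbf{X},\mathbf{Y}\in\RH$ satisfying \eqref{eq:residual}. The residual can then be chosen to be zero.
\item The LMI \eqref{eq:lmi}, \eqref{eq:subst} is feasible. For every solution, $\hat D_X$ is invertible and the following realization of order $n$ internally stabilizes $\mathbf{G}$:
\begin{equation}\label{eq:K}
\mathbf{Y}\mathbf{X}^{-1}=\left[\begin{array}{c|c}
\hat A-\hat B\hat D_X^{-1}\hat C_X&-\hat B\hat D_X^{-1}\\\hline
-\hat C_Y+\hat D_Y\hat D_X^{-1}\hat C_X&\hat D_Y\hat D_X^{-1}
\end{array}\right].
\end{equation}
\end{enumerate}
\end{corollary}

\section{A Worked Example}\label{sec:example}

Take the plant $\mathbf{G}=1/(z+1)$ from \cite[Remark~3]{doz}, with $\mathbf{M}_l=1+1/z$ and $\mathbf{N}_l=1/z$. Here $A=D_N=0$ and $C=B_M=B_N=D_M=1$. The static law $u=(w-x)\begin{bmatrix}1&1\end{bmatrix}^\tr$ gives $x^+=e=0$, so \eqref{eq:static} holds with $V(x)=x^2$. The proof of Theorem~\ref{thm:filter} produces
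\[
Z=1,\qquad Q=F=0,\qquad L_X=L_Y=-1,\qquad R_X=R_Y=1,\qquad X=1+1/\tau .
\]
In the cascade, $x^+=\xi^+=0$ and $e=\eta$. Thus \eqref{eq:diss} reads $\xi^2+w^2+(\tau-\epsilon^{-2})\eta^2>0$, and these values solve the LMI exactly when $\tau>\epsilon^{-2}$. The recovered controller is $\mathbf{K}=1$, which moves the pole of the plant to the origin.

\section{Conclusions}\label{sec:concl}

For discrete-time data with a stable state matrix, the filtering and stabilization LMIs of de Oliveira and Zheng follow from one minimization over past inputs. Its value gives $Z$, its minimizer gives $L$, and the feedthrough of the filter gives $R$. A copy of the plant supplies the remaining variables. The argument concerns the unstructured LMI. It makes no claim of necessity for the block-diagonal restrictions used in~\cite{doz} for decentralized design.

\section*{Appendix}

\subsection*{Proof of Corollary~\ref{cor:stab}}

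We use the textbook criterion \cite[Lemma~5.3]{zdg}: a well-posed loop of stabilizable and detectable realizations of $\mathbf{G}$ and $\mathbf{K}$ is internally stable if and only if
\[
\mathbf{\Phi}:=\begin{bmatrix}I&-\mathbf{G}\\-\mathbf{K}&I\end{bmatrix}^{-1}\in\RH .
\]
The loop is well posed because $\mathbf{G}$ is strictly proper.

\emph{Part 1.} $\Leftarrow$ Let $\mathbf{\Theta}:=\mathbf{M}_l\mathbf{X}-\mathbf{N}_l\mathbf{Y}$ satisfy $\|\mathbf{\Theta}-I\|_\infty<1$. Then $\mathbf{\Theta}(z)$ is invertible for $|z|\ge1$ and at $z=\infty$, so $\mathbf{\Theta}^{-1}\in\RH$. Since $\mathbf{N}_l(\infty)=0$, we have $\mathbf{\Theta}(\infty)=\mathbf{M}_l(\infty)\mathbf{X}(\infty)$. Hence $\mathbf{X}(\infty)$ is invertible and $\mathbf{K}=\mathbf{Y}\mathbf{X}^{-1}$ is proper. Multiplying on the left by $\mathbf{\Phi}^{-1}$ confirms that
\[
\mathbf{\Phi}=\begin{bmatrix}\mathbf{X}\\ \mathbf{Y}\end{bmatrix}\mathbf{\Theta}^{-1}\begin{bmatrix}\mathbf{M}_l&\mathbf{N}_l\end{bmatrix}+\begin{bmatrix}0&0\\0&I\end{bmatrix}\in\RH .
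\]

$\Rightarrow$ If $\mathbf{\Phi}\in\RH$, define $\mathbf{X},\mathbf{Y}\in\RH$ by
\[
\begin{bmatrix}\mathbf{X}\\ \mathbf{Y}-\mathbf{V}_r\end{bmatrix}=\mathbf{\Phi}\begin{bmatrix}\mathbf{U}_r\\-\mathbf{V}_r\end{bmatrix}.
\]
Then $\mathbf{Y}=\mathbf{K}\mathbf{X}$ and $\mathbf{X}-\mathbf{G}\mathbf{Y}=\mathbf{U}_r-\mathbf{G}\mathbf{V}_r$. By \eqref{eq:bezout}, the second identity gives $\mathbf{M}_l\mathbf{X}-\mathbf{N}_l\mathbf{Y}=I$. As above, $\mathbf{X}$ is invertible, so $\mathbf{K}=\mathbf{Y}\mathbf{X}^{-1}$.

\emph{Part 2.} The pair $(\mathbf{U}_r,\mathbf{V}_r)$ has zero residual, so the LMI is feasible by Theorem~\ref{thm:stab}. For any solution, $\hat A$ is stable by Theorem~\ref{thm:filter}, and $\hat D_X=\mathbf{X}(\infty)$ is invertible by Part~1. Eliminating $w$ from the state equations of $y=\mathbf{X}w$, $u=\mathbf{Y}w$ and negating the state gives \eqref{eq:K}. Call its blocks $A_{\mathsf K},B_{\mathsf K},C_{\mathsf K},D_{\mathsf K}$.

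This realization is stabilizable because $A_{\mathsf K}-B_{\mathsf K}\hat C_X=\hat A$. For detectability, suppose that $A_{\mathsf K}v=\lambda v$ and $C_{\mathsf K}v=0$ with $|\lambda|\ge1$, and put $\omega=-\hat D_X^{-1}\hat C_Xv$. Then $v=(\lambda I-\hat A)^{-1}\hat B\omega$, so $\mathbf{X}(\lambda)\omega=0$ and $\mathbf{Y}(\lambda)\omega=-C_{\mathsf K}v=0$. Thus $\mathbf{\Theta}(\lambda)\omega=0$, which forces $\omega=0$ and $v=0$. Part~1 now applies to \eqref{eq:K}. \qed

\end{document}
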